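\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\MI}{\mathrm I}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\err}{n_{\mathrm{err}}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

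\title{Community Detection from Aggregated Relational Data:\\
The Optimal Number of Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a survey collecting aggregated relational data, each of $n$ respondents counts
their contacts in each of $L$ groups. We determine how large $L$ must be for exact
recovery in a sparse stochastic block model, when the groups may be chosen in any
way before the survey. The answer has a gap. If observed traits are informative
enough, as measured by a Chernoff--Hellinger divergence, a bounded number of
questions suffices. Below this threshold, and above the threshold for the full
network, the number needed has order $\log n\log(1/p)/\log\log n$, where $p$ is the
edge density. For planted partitions with small contrast and no traits we also find
the constant: the threshold is $2k\log(1/p)/\log k$, where $k$ is the critical degree
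of the fully observed model and the actual degree exceeds a fixed power of $k$.
The main step is a converse that covers every design and uses the joint law of all
the answers.
\end{abstract}

\section{Introduction}

A survey that collects \emph{aggregated relational data} (ARD) fixes groups
$G_1,\dots,G_L$ and has every respondent count their contacts in each. If $A$ is the
adjacency matrix and the rows of $O$ indicate the groups, the survey records
\[
  R=OA\in\mathbb Z^{L\times n}.
\]
The method is attractive because $L$ can be small. Davison and Ward \cite{DWa} showed
that spectral clustering of $R$ recovers the communities of a block model when the
groups are well aligned with them, and they asked for the information-theoretic
thresholds. They later found the threshold for a given design with a fixed number of
questions \cite{DWb}.

Both results take the groups as given. Someone planning a survey has to choose the
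groups, and can align them with the communities only as far as prior knowledge
allows. Such a planner needs to know how long the \emph{best} questionnaire is.
We answer this question in three parts.

\begin{enumerate}
\item We bound the probability of exact recovery for every design and every
estimator (Theorem~\ref{thm:converse}). The groups may have any sizes and overlap in
any pattern. The bound has an interpretation: beyond what the traits supply, a
questionnaire is worth only as much as the contacts that it can identify by name.

\item We show that the optimal length jumps (Theorem~\ref{thm:gap}). It is bounded
above an explicit threshold. Between that threshold and the one for the full
network, it has order $\log^2n/\log\log n$ at every average degree up to $n^{1-c}$.
In particular, questionnaires of any smaller order have the same threshold as the
questionnaire that asks once about each trait.

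\item For planted partitions with small contrast, we determine the optimal length
up to a factor $1+o(1)$ (Theorem~\ref{thm:sharp}). An optimal design spends all of its
questions on a small roster of people.
\end{enumerate}

\section{Notation and assumptions}

\subsection{Notation}

Logarithms are natural and limits are taken as $n\to\infty$. We write $H$ for
entropy, $\MI$ for mutual information and $\be_i$ for a standard basis vector.
Distances between measures are in total variation. The symbol $\lesssim$ hides
constants that depend on neither $n$ nor the design. Put
\[
  \phi_\lambda(u,v)=\lambda u+(1-\lambda)v-u^\lambda v^{1-\lambda},\qquad
  \psi(u,v)=u\log(u/v)-u+v .
\]
The divergence between Bernoulli laws is $\kl(u,v)=\psi(u,v)+\psi(1-u,1-v)$, and
\begin{equation}\label{eq:psi}
  \frac{(u-v)^2}{2\max(u,v)}\le\psi(u,v)\le\frac{(u-v)^2}{v}.
\end{equation}

\subsection{Stochastic block models with traits}

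Node $i\in[n]$ has an observed trait $t_i\in[L_0]$ and a hidden community
$z_i\in[K]$. The pairs $(t_i,z_i)$ are independent, with
\[
  \PP(t_i=t)=\alpha_t,\qquad \PP(z_i=y\mid t_i=t)=\pi_t(y),\qquad
  \PP(z_i=y)=\bar\pi(y).
\]
The integers $K\ge2$ and $L_0\ge1$ and the positive vectors $\alpha,\bar\pi$ are
fixed. The laws $\pi_t$ may depend on $n$. The traits represent what is known before
the survey, and $L_0=1$ means that nothing is known.

Given traits and labels, $A$ is symmetric with zero diagonal, and its entries
$A_{ij}\sim\Ber(B_{z_iz_j})$, $i<j$, are independent. Let $p$ and $q$ be the largest
and smallest entries of the symmetric matrix $B$, and let $\Lambda=p/q$. We assume
throughout that, for a constant $c_0>0$,
\begin{equation}\label{eq:standing}
  \pi_t(y)\ge c_0,\qquad \Lambda\le1/c_0,\qquad q\ge1/n,\qquad
  \log\log n=o(\log(1/p)).
\end{equation}
The last condition holds whenever $p\le n^{-c}$ for some $c>0$.

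\subsection{The aggregated observation model}

A \emph{design} is a matrix $O\in\{0,1\}^{L\times n}$ that may depend on the traits,
the model parameters and independent randomness. An estimator $\hat z\in[K]^n$ may use
all of these together with $R=OA$. Let $\err$ be the number of misclassified nodes,
minimized over relabelings. We say that \emph{$L$ questions suffice} if some design
with at most $L$ rows and some estimator achieve $\PP(\err=0)\to1$.

\section{Related work}

Consistency of estimators based on ARD is studied in \cite{Breza,Alidaee,DWa}. The
guarantee in \cite{DWa} requires $\|O\|_{2\to2}\sqrt{np}$ to be small compared with
the last retained singular value of the mean signal. For two symmetric communities
and a design independent of the labels, the second singular value is at most of order
$p\sqrt n\,\|O\|_F\le p\sqrt{nL}\,\|O\|_{2\to2}$. That guarantee therefore needs
$L\gtrsim1/p$ in this case. We show that the right dependence on $1/p$ is logarithmic.

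The closest result is \cite{DWb}. At logarithmic degree and fixed $L$, it locates
exact recovery by a projected Chernoff--Hellinger divergence. It allows degree
corrections and unknown designs, which we do not. Its converse extends to growing
$L$, but requires $O$ to have $o(\log n)$ distinct columns, and no matching upper
bound is given there. Our converse allows all $n$ columns to differ. This matters
because optimal designs have many distinct columns. Tseng \cite{Tseng} gives minimax
results for dense networks and disjoint groups of equal size. Both that work and
\cite[Remark~4.7]{DWa} show that dependence between respondents carries information
which their mean answers miss. A converse has to account for this dependence.

For the fully observed network, exact recovery is characterized in
\cite{ABH,MNS,AS} and error exponents in \cite{ZZ}. Our upper bounds combine these
results with two known ideas. One is to cluster a subsample and then classify the
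other nodes \cite{MX,AB}. The other is quantitative group testing, where about
$2k\log(n/k)/\log k$ counts identify a set of size $k$ \cite{Dj,GHKL,FL}. We decode
these counts sequentially, in the manner of tree codes \cite{ACN}.

The new contribution is the converse, which shows that no design improves on this
combination. The loss of a factor $\log(1/p)$ when a sparse vector is compressed is
familiar from estimation under communication constraints \cite{BHO}. Those bounds
concern independent samples and charge for every bit sent. Here respondents share
edges, and a single answer can carry order $\log n$ bits. Our proof uses
submodularity of the entropy of sums \cite{KV,Mad}, the density-restoring partition
of \cite{GPW}, and a second moment bound for spread sets in the style of
\cite{ALWZ,MNSZ}. Lemma~\ref{lem:pair}(b) is modeled on Mineka's coupling \cite{Min}.
Step~3 of Proposition~\ref{prop:core} was suggested by the closure argument for graph
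rigidity in \cite{LNPR}.

\section{Community Recovery}

The proofs of all three theorems are in Appendices~\ref{app:tools}--\ref{app:upper}.

\subsection{The quantities in the bounds}

A member of community $a$ knows a given person of trait $t$ with probability
$\mu_{at}=\sum_y\pi_t(y)B_{ay}$. Define
\begin{gather*}
  D_{ab}=n\max_{\lambda\in[0,1]}\sum_t\alpha_t\,\phi_\lambda(\mu_{at},\mu_{bt}),
  \qquad D_{\rm tr}=\min_{a\ne b}D_{ab},\\
  D_{\rm full}=n\min_{a\ne b}\max_{\lambda\in[0,1]}
  \sum_y\bar\pi(y)\,\phi_\lambda(B_{ay},B_{by}).
\end{gather*}
Here $D_{\rm tr}$ measures the evidence in the traits of a person's contacts, and
$D_{\rm full}$ the evidence in their communities. By convexity
$D_{\rm tr}\le D_{\rm full}$. The threshold for the fully observed block model is
$D_{\rm full}=\log n$ \cite{AS}.

If a member of community $a$ has a contact of trait $t$, the community of that contact
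has law $\pi_t^a(y)=\pi_t(y)B_{ay}/\mu_{at}$. The value of learning it is at most the
Chernoff information
\[
  \gamma_{ab}=\max_t\max_{\lambda\in[0,1]}
  \Big\{-\log\sum_y\pi_t^a(y)^\lambda\pi_t^b(y)^{1-\lambda}\Big\}\le2\log\Lambda .
\]
The design enters only through its length, in the form
\[
  \ell=\frac{L}{\log(1/p)},\qquad \kappa=\tfrac12\,\ell\log\ell .
\]
To first order, $\kappa$ is the number of contacts that one respondent can name
through $L$ counts.

\subsection{Main guarantee: a converse for all designs}

\begin{theorem}\label{thm:converse}
Fix $\eta>0$, and let $a\ne b$ satisfy $D_{ab}\le(1-\eta)\log n$. Suppose that
$\ell\to\infty$ and $\log L=o(\log(1/p))$. Then every design with $L$ rows and every
estimator satisfy
\begin{equation}\label{eq:main}
  \PP(\err=0)\le\frac{\omega\,\Lambda\,\gamma_{ab}\,\kappa}{\log n-D_{ab}}+o(1)
\end{equation}
with $\omega=2$. If in addition
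\begin{equation}\label{eq:dense}
  np/(L\log^2n)^{10}\to\infty,
\end{equation}
then \eqref{eq:main} holds with $\omega=1$.
\end{theorem}

The denominator is the evidence that the traits leave missing, and the numerator
bounds the evidence from named contacts. The factor $2$ arises because a named edge
is useful at both of its ends. Under \eqref{eq:dense}, every edge that can be named
has an end in a fixed set of $o(n)$ nodes, so a typical node gains nothing from this.

\subsection{The optimal number of questions}

\begin{theorem}[A gap in the number of questions]\label{thm:gap}
Let $B=\rho_n\bar B$ for a fixed positive matrix $\bar B$ with distinct rows. Fix
$\eta>0$ and put
\[
  L^\circ=\frac{\log n\,\log(1/p)}{\log\log n}.
\]
There is a constant $C=C(\bar B,\bar\pi,\eta)$ such that the following hold.
\begin{enumerate}
\item[\textup{(i)}] If $D_{\rm tr}\ge(1+\eta)\log n$, then $L_0$ questions suffice.
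\item[\textup{(ii)}] If $D_{\rm full}\ge(1+\eta)\log n$, then $CL^\circ$ questions
suffice, with an estimator that runs in expected polynomial time.
\item[\textup{(iii)}] If $D_{\rm tr}\le(1-\eta)\log n$ and $\beta>0$ is fixed, then
every design with at most $\beta L^\circ$ rows and every estimator have
$\PP(\err=0)\le C\beta+o(1)$.
\end{enumerate}
\end{theorem}

Part (i) is a standard Chernoff bound; see \cite{DWb} for finer results at logarithmic
degree. When there are no traits and two communities have equal expected degrees,
$D_{\rm tr}=0$. Above the full-network threshold, the optimal length then has order
$\log^2n/\log\log n$ for all $p\le n^{-c}$.

\begin{example}
The first experiment in \cite{DWa} has two equal communities, connection rates in the
ratio $4:1$, and a binary trait that agrees with the community three times in four.
Take the same parameters in our model, with average degree $c\log n$. Then
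$D_{\rm full}=0.2\,c\log n$ and $D_{\rm tr}=(1-\sqrt{0.91})\,c\log n$. Two questions
suffice for $c>21.72$. For $5<c<21.7$, the best questionnaire has length of order
$\log^2n/\log\log n$.
\end{example}

Next consider the \emph{planted partition}. Here $L_0=1$, $\bar\pi$ is uniform, and
$B$ has $p$ on the diagonal and $q<p$ elsewhere. Let $d=n(p+(K-1)q)/K$. Then
$D_{\rm full}>\log n$ exactly when $d$ exceeds the \emph{critical degree}
\[
  k=\frac{p+(K-1)q}{(\sqrt p-\sqrt q)^2}\,\log n .
\]

\begin{theorem}[Sharp threshold]\label{thm:sharp}
In the planted partition, suppose that $p/q\to1$, $\log k=o(\log(1/p))$ and
$\liminf d/k>1$. Fix $\beta>0$ and put
\[
  L^\star=\frac{2k\log(1/p)}{\log k}.
\]
\begin{enumerate}
\item[\textup{(i)}] If $\beta>1$, then $\beta L^\star$ questions suffice.
\item[\textup{(ii)}] Every design with at most $\beta L^\star$ rows and every estimator
have $\PP(\err=0)\le2\beta+o(1)$. If $d\ge k^{40}$, they have
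$\PP(\err=0)\le\beta+o(1)$.
\end{enumerate}
Thus, for $d\ge k^{40}$, the optimal number of questions is $(1+o(1))L^\star$.
\end{theorem}

We have not optimized the exponent $40$. As an illustration, take two communities with
edge probabilities $(1\pm\varepsilon)n^{-s}$, where $0<s<1$, $\varepsilon\to0$ and
$\varepsilon=n^{-o(1)}$. The threshold is then
\[
  L^\star\sim\frac{4s\log^2n}{\varepsilon^2\log(\varepsilon^{-2}\log n)} .
\]

\begin{remark}[Second-order queries]\label{rem:fanout}
Theorem~\ref{thm:gap} separates ordinary questions from the fan-out questions of
\cite{DWa}. Take a planted partition with $K=2$, a fixed ratio $p/q$, and
$\sqrt{\log n/n}\ll p\le n^{-c}$. The fan-out question for the group $\{1\}$ asks node
$j$ for $(A^2)_{1j}$. Given $z_1$ and $z_j$, this is binomial with $n-2$ trials. Its
success probability is $(p^2+q^2)/2$ if $z_1=z_j$ and $pq$ otherwise. By Chernoff's
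inequality, thresholding this one answer gives exact recovery. Ordinary questions
must number of order $\log^2n/\log\log n$.
\end{remark}

\section{Discussion}

When the traits are not enough, an optimal questionnaire recovers each respondent's
ties to a roster. Every other use of the counts, including the dependence between
respondents, changes the required length by at most a constant factor. In the sharp
regime of Theorem~\ref{thm:sharp} it does not change the leading term.

Three problems remain open. We do not know the constant at fixed contrast, or at
degrees close to $k$. Just below $L^\star$ we show that the success probability stays
away from one, but not that it tends to zero. Finally, the converse uses linearity of
$R$ in $A$, so it does not decide whether fan-out questions help at degrees below
$\sqrt n$.

\appendix

\section{Entropy inequalities and spread sets}\label{app:tools}

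This appendix records three general tools. All random variables in it take finitely
many values.

\begin{lemma}[Entropy of sums \cite{KV,Mad}]\label{lem:sub}
Let $X_0$ and $(X_e)_{e\in T}$ be independent random elements of an abelian group. For
$T'\subseteq T$ put $g(T')=H(X_0+\sum_{e\in T'}X_e)-H(X_0)$. Then $g$ is
nondecreasing, and there are weights $\partial_e\ge0$ with sum $g(T)$ such that
\begin{equation}\label{eq:sub}
  g(T)-g(T\setminus T')\le\sum_{e\in T'}\partial_e\le g(T')
  \qquad\text{for all }T'\subseteq T.
\end{equation}
\end{lemma}

\begin{proof}
For $e\notin T'$, the increment $g(T'\cup e)-g(T')$ is the mutual information between
$X_e$ and $X_e+X_0+\sum_{f\in T'}X_f$. It is nonnegative, and by data processing it is
nonincreasing in $T'$. Order $T$, and let $\partial_e$ be the increment of $e$ over
all its predecessors. Both inequalities follow by adding the elements of $T'$ in order.
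\end{proof}

A random set $N$ is \emph{$r$-spread} if $\PP(T\subseteq N)\le r^{|T|}$ for every set
$T$. The next lemma is an entropy version of the partition in \cite{GPW}.

\begin{lemma}[Named elements]\label{lem:named}
Let $N$ be $p$-spread, let $Y$ be a random variable, and let $p<r<1$. There is a
function $\tau$ of $(N,Y)$, and a set $N^\circ\subseteq N$ determined by $(Y,\tau)$,
such that $N\setminus N^\circ$ is $r$-spread given $(Y,\tau)$ and
\[
  \E|N^\circ|\,\log(r/p)\le\MI(N;Y)+1 .
\]
\end{lemma}

\begin{proof}
Condition on $Y$, and partition the possible values of $N$ greedily. Let $\mathcal X$
be the family of values not yet assigned. Choose an inclusion-maximal set $N^\circ$
with $\PP(N^\circ\subseteq N\mid N\in\mathcal X)\ge r^{|N^\circ|}$; the empty set
satisfies this inequality. The members of $\mathcal X$ that contain $N^\circ$ form the
next part. Let $\tau$ be the index of the part containing $N$. Maximality gives the
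spread property.

Let $u_\tau$ be the mass of $\mathcal X$ just before part $\tau$ is removed. That part
has mass $u_\tau-u_{\tau+1}\ge r^{|N^\circ|}u_\tau$. Also
$\sum_\tau(u_\tau-u_{\tau+1})\log(1/u_\tau)\le\int_0^1\log(1/u)\,du=1$. Hence
$H(\tau\mid Y)\le\E|N^\circ|\log(1/r)+1$. Given $(Y,\tau)$, the set $N$ lies in a
family of prior probability at most $p^{|N^\circ|}$. Therefore
\[
  \E|N^\circ|\log(1/p)\le\MI(N;Y,\tau)\le\MI(N;Y)+H(\tau\mid Y).\qedhere
\]
\end{proof}

\begin{lemma}[Spread perturbations are undetectable]\label{lem:spread}
Let $\Pi=\bigotimes_{i\in\cI}\pi_i$, where each $\pi_i$ has all masses at least $c_0$.
On an auxiliary probability space, let $N\subseteq\cI$ be $r$-spread and let $G$ be an
event. Let $w_i$ be a random probability density with respect to $\pi_i$, with
$\|w_i-1\|_\infty\le2p$ whenever $i\notin N$. Put $Z(z)=\E[\one_G\prod_iw_i(z_i)]$.
Then, for every $s>0$,
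\[
  \int|Z-\PP(G)|\,d\Pi\le2\,\PP(|N|>s)
  +\big(e^{4(p^2|\cI|+ps+rs)/c_0^2}-1\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
At the cost of the first term, assume that $|N|\le s$ on $G$. The mean of $Z$ under
$\Pi$ is $\PP(G)$. Take an independent copy $(N',G',w')$. We have
$\int w_iw_i'\,d\pi_i=1+\int(w_i-1)(w_i'-1)\,d\pi_i$, and always $|w_i-1|\le1/c_0$.
So on $G\cap G'$,
\[
  \prod_i\int w_iw_i'\,d\pi_i-1\le
  e^{4p^2|\cI|+4ps/c_0}(1+c_0^{-2})^{|N\cap N'|}-1 .
\]
The variance of $Z$ is the expectation of the left side over $G\cap G'$. The right
side is nonnegative, so we may drop $G'$. For fixed $N$ with $|N|\le s$,
\[
  \E(1+c_0^{-2})^{|N\cap N'|}=\sum_{T\subseteq N}c_0^{-2|T|}\PP(T\subseteq N')
  \le e^{rs/c_0^2}.\qedhere
\]
\end{proof}

\section{The core of a design}\label{app:core}

We show that every design has a small set of pairs outside which edges are hidden by
other edges. Throughout, $O$ is deterministic and $L$ is as in
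Theorem~\ref{thm:converse}.

Let $\cP$ be the set of unordered pairs of distinct nodes. Write $\cP(V)$ for the pairs
inside $V$ and $\cP_j$ for the pairs containing $j$. With
$v_{ij}=O(\be_i\be_j^\top+\be_j\be_i^\top)$ we have $R=\sum_{e\in\cP}A_ev_e$. Let
$\xi_e$ be independent $\Ber(q)$ variables. For $T\subseteq\cP$ put
\[
  Y_T=\sum_{e\in T}\xi_ev_e,\qquad h(T)=H(Y_T),\qquad d(T)=2q|T|/n .
\]
An integer random variable of variance $\sigma^2$ has entropy at most
$\frac12\log(2\pi e(\sigma^2+\frac1{12}))$ \cite{CT}. Each entry in column $j$ of
$Y_T$ has variance at most $q|T\cap\cP_j|$. Subadditivity and Jensen's inequality give
\begin{equation}\label{eq:entropy}
  h(T)\le\tfrac12nL\log(18\,d(T)+2).
\end{equation}

\subsection{The visibility of one pair}

Fix $e$ and $T$. Let $Q$ be the law of $Y_{T\setminus e}$ and $Q^+$ its translate by
$v_e$. For $M\ge1$ define
\[
  \iota_e(T)=\MI(\xi_e;Y_{T\cup e}),\qquad
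  \chi_e(T)=\Var\,\E[\xi_e\mid Y_{T\cup e}],\qquad
  \delta_e^M(T)=\sum_y\big(Q^+(y)-MQ(y)\big)_+ .
\]
None of these depends on whether $e\in T$, and
$\iota_e(T)=h(T\cup e)-h(T\setminus e)$. The quantity $\delta_e^M(T)$ is nonincreasing
in $M$ and in $T$, and $\delta_e^1$ is a total variation distance. For
$X\subseteq\cP$, let $X[\theta]$ be the random subset that keeps each element
independently with probability $\theta$.

\begin{lemma}\label{lem:pair}
Let $M_0=q^{-1/2}$. For large $n$ the following hold.
\begin{enumerate}
\item[\textup{(a)}] $\iota_e(T)\ge q\,\delta_e^1(T)^2$ and
$\iota_e(T)\ge\frac13q\log(1/q)\,\delta_e^{M_0}(T)$.
\item[\textup{(b)}] $\E\,\delta_e^{mM}(X[\theta])\le
\big(\E\,\delta_e^M(X[\theta/m])\big)^m$ for every integer $m\ge1$.
\item[\textup{(c)}] $\chi_e(T)\le8Mq\,\iota_e(T)+2q\,\delta_e^M(T)$.
\item[\textup{(d)}] If the mean of $\xi_e$ alone is changed to $s\in[q,p]$, then
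$\Var\,\E[\xi_e\mid Y_{T\cup e}]\le2\Lambda^2\chi_e(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar Q=qQ^++(1-q)Q$, so that
$\iota_e(T)=q\KL(Q^+\|\bar Q)+(1-q)\KL(Q\|\bar Q)$.

(a) Pinsker's inequality gives $\iota_e\ge2q(1-q)(\delta_e^1)^2$. On the set
$E=\{Q^+>M_0Q\}$ we have $\bar Q\le2\sqrt q\,Q^+$. Hence
\[
  \KL(Q^+\|\bar Q)=\sum_y\psi(Q^+(y),\bar Q(y))
  \ge Q^+(E)\Big(\log\frac1{2\sqrt q}-1\Big)\ge\tfrac13\log(1/q)\,\delta_e^{M_0}.
\]

(b) Take disjoint sets $T_1,T_2$ with laws $Q_1,Q_2$, and put
$\varrho_i=(Q_i^+-M_iQ_i)_+$. The translate $\varrho_1^-$ of $\varrho_1$ by $-v_e$
satisfies $\varrho_1^-\le Q_1$. Therefore
\[
  (Q_1*Q_2)^+\le M_1\,Q_1*Q_2+\varrho_1^-*Q_2^+
  \le(M_1+M_2)\,Q_1*Q_2+\varrho_1^-*\varrho_2 .
\]
This shows
$\delta_e^{M_1+M_2}(T_1\cup T_2)\le\delta_e^{M_1}(T_1)\,\delta_e^{M_2}(T_2)$.
Now color the elements of $X[\theta]$ independently and uniformly with $m$ colors. Each
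class $T_i$ has the law of $X[\theta/m]$, and
$\delta_e^{mM}(X[\theta])\le\prod_i\delta_e^M(T_i)$. The indicators $\one\{f\in T_i\}$
are negatively associated. The factors are nonnegative, nonincreasing functions of
disjoint sets of these indicators. The mean of the product is thus at most the product
of the means \cite{JP}.

(c) Let $\hat\xi=qQ^+/\bar Q$ be the posterior mean, and let $E=\{\hat\xi>4Mq\}$.
Outside $E$, \eqref{eq:psi} gives $(\hat\xi-q)^2\le8Mq\,\kl(\hat\xi,q)$, and
$\E\,\kl(\hat\xi,q)=\iota_e$. On $E$ we have $(\hat\xi-q)^2\le\hat\xi$, and
$\E[\hat\xi\one_E]=qQ^+(E)$. Finally $Q^+>4M\bar Q\ge2MQ$ on $E$, so
$Q^+(E)\le2\delta_e^M$.

(d) The variance equals $s^2(1-s)^2\sum_y(Q^+-Q)^2/(sQ^++(1-s)Q)$. The prefactor is at
most $\Lambda^2q^2(1-q)^2$, and the denominator is at least $\bar Q/2$.
\end{proof}

\subsection{Construction of the core}

\begin{proposition}[Core]\label{prop:core}
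Let $\theta=c_0/2$ and $d_\star=C_1\ell\log^2\ell$, with $C_1=C_1(c_0)$ large enough.
There is a partition $\cP=S\cup U$ such that
\begin{equation}\label{eq:core}
  d(S)\le d_\star,\qquad \sum_{e\in U}\E\,\chi_e(U[\theta])=o(n).
\end{equation}
Under \eqref{eq:dense} we can also arrange that $S\cap\cP(V)=\emptyset$ for some set
$V$ of $n-o(n)$ nodes.
\end{proposition}

\begin{proof}
Call $X\subseteq\cP$ an \emph{$m$-layer} if $\E\,\delta_e^{M_0}(X[\theta/m])\le1/2$ for
every $e\in X$.

\emph{Step 1: removing layers.} Let $S_0=\cP$. Write $d_u=d(S_u)$ and
$m_u=\lceil2\log_2d_u\rceil$. If $d_u\le d_\star$, stop and set $S=S_u$. Otherwise put
$\beta=\theta/m_u$ and start from $X=S_u$. As long as some $e\in X$ has
$\E\,\delta_e^{M_0}(X[\beta])>1/2$, delete one such pair. What remains is an
$m_u$-layer $X_u$. Let $S_{u+1}$ be the set of deleted pairs.

By Lemma~\ref{lem:pair}(a), each deletion lowers $\E\,h(X[\beta])$ by
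\[
  \beta\,\E\,\iota_e(X[\beta])\ge\tfrac16\beta q\log(1/q).
\]
The initial value is at most $h(S_u)$. So \eqref{eq:entropy} gives
\[
  d_{u+1}\le6\theta^{-1}m_u\,\ell\log(18d_u+2)\lesssim\ell\log^2d_u .
\]
Since $d_u>d_\star$, this is at most $d_u/2$ when $C_1$ is large. Hence the process
stops.

\emph{Step 2: the removed pairs are hidden.} Let $U=\bigcup_uX_u$ and
$M=M_0\lceil2\log_2n\rceil$. For $e\in X_u$, Lemma~\ref{lem:pair}(b) and monotonicity
give $\E\,\delta_e^M(U[\theta])\le2^{-m_u}\le d_u^{-2}$. Therefore
\[
  2q\sum_{e\in U}\E\,\delta_e^M(U[\theta])\le n\sum_ud_u^{-1}\le2n/d_\star=o(n),
\]
where $u$ runs over the layers. Next, \eqref{eq:sub} applied to singletons gives
\[
  \theta\sum_{e\in U}\E\,\iota_e(U[\theta])
  =\E\sum_{e\in U[\theta]}\iota_e(U[\theta])\le h(\cP)\lesssim nL\log n .
\]
We have $MqL\log n\lesssim\sqrt q\,L\log^2n\to0$. Lemma~\ref{lem:pair}(c) now proves
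\eqref{eq:core}.

\emph{Step 3: the set $V$.} Assume \eqref{eq:dense}, so that $d_0>d_\star$. It is
enough to replace $X_0$ by an $m_0$-layer that contains $\cP(V)$, with $|V|=n-o(n)$.
Then $d_1\le d_0/2$, and the rest of the argument is unchanged.

Put $s=L\log^2n$ and $\beta=\theta/m_0$. Starting from $X=\cP$, delete pairs one at a
time as long as some $e\in X$ has $\E\,\delta_e^1(X[\beta])>s^{-3}$. By
Lemma~\ref{lem:pair}(a) and Jensen's inequality, each deletion lowers
$\E\,h(X[\beta])$ by at least $\beta qs^{-6}$. The number of deletions is thus
$\lesssim ns^7/q$, which is $o(n^2s^{-3})$ by \eqref{eq:dense}.

For $v\in\mathbb Z^{L\times n}$, let $\|v\|$ be the distance between the laws of
$Y_T+v$ and $Y_T$, averaged over $T=X[\beta]$ for the final set $X$. This function is
even and subadditive. It satisfies $\|v_e\|\le s^{-3}$ for $e\in X$, and
$\|v_e\|=\E\,\delta_e^1(X[\beta])\le1$ for $e\notin X$. Hence
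$\sum_e\|v_e\|\le n^2s^{-3}$, and all but $o(n)$ nodes $i$ satisfy
\begin{equation}\label{eq:good1}
  \sum_{l\ne i}\|v_{il}\|\le n/s^2 .
\end{equation}

Now let $x\in\{0,1\}^n$ have independent $\Ber(s/n)$ entries, and let $x^{(i)}$ be $x$
with entry $i$ set to zero. Lemma~\ref{lem:sub} gives
$\sum_i\MI(x_i;Ox)\le L\log(n+1)$. If the laws of $Ox^{(i)}$ and $Ox^{(i)}+O\be_i$ are
more than $1/2$ apart, then $\MI(x_i;Ox)\ge s/(4n)$ by Pinsker's inequality. This
happens for $o(n)$ nodes. For any other $i$, a maximal coupling gives two copies
$x',x''$ of $x^{(i)}$ for which $y^i=\be_i+x'-x''$ satisfies
\begin{equation}\label{eq:good2}
  \PP(Oy^i=0)\ge\tfrac12,\qquad y^i_i=1,\qquad \E|y^i_l|\le2s/n\quad(l\ne i).
\end{equation}
Let $V$ be the set of nodes satisfying \eqref{eq:good1} and \eqref{eq:good2}.

For distinct $i,j\in V$, take $y^i$ and $y^j$ independent. Their supports meet with
probability at most $4(s+s^2)/n=o(1)$. So with probability at least $1/5$, both lie in
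$\ker O$ and their supports are disjoint. On this event
\[
  0=O\big(y^i(y^j)^\top+y^j(y^i)^\top\big)=\sum_{l\ne l'}y^i_l\,y^j_{l'}\,v_{ll'} .
\]
This is an integer relation in which the term $(l,l')=(i,j)$ has coefficient one.
Solve for $v_{ij}$, apply subadditivity and take expectations. We obtain
\[
  \tfrac15\|v_{ij}\|\le\frac{2s}n\sum_{l\ne i}\|v_{il}\|
  +\frac{2s}n\sum_{l\ne j}\|v_{lj}\|
  +\frac{4s^2}{n^2}\sum_{l\ne l'}\|v_{ll'}\|\le\frac{12}s .
\]
Thus $\E\,\delta_e^1(X[\beta])\le1/2$ for every $e\in X\cup\cP(V)$. By monotonicity,
$X\cup\cP(V)$ is an $m_0$-layer.
\end{proof}

\section{Proof of the converse}\label{app:converse}

We prove Theorem~\ref{thm:converse} as follows.
\begin{enumerate}
\item For a node $j$ we construct two planted laws, one with $z_j=a$ and one with
$z_j=b$.
\item We show that $R$ and the other labels cannot distinguish these laws.
\item We show that planting at a random node is undetectable when that node has few
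named contacts. The data then cannot even determine the size of community $b$.
\end{enumerate}

Condition on the traits and on the randomness of the design and estimator. With
probability $1-o(1)$ the trait classes have sizes $(1+o(1))n\alpha_t$. It suffices to
prove \eqref{eq:main} along every deterministic sequence with this property. Write
$\pi_i$, $\pi_i^c$ and $\mu_{ci}$ for the quantities of trait $t_i$, and
$\gamma=\gamma_{ab}$. The letter $c$ ranges over $\{a,b\}$.

\subsection{The planted laws}

\paragraph{Two midpoints.} Let
$\Delta=\max_\lambda\sum_i\phi_\lambda(\mu_{ai},\mu_{bi})=(1+o(1))D_{ab}$. At the
maximizing $\lambda$, put $\bar\mu_i=\mu_{ai}^\lambda\mu_{bi}^{1-\lambda}\in[q,p]$. The
first-order condition is
$\sum_i\bar\mu_i\log(\mu_{ai}/\mu_{bi})=\sum_i(\mu_{ai}-\mu_{bi})$. It implies
$\sum_i\psi(\bar\mu_i,\mu_{ci})=\Delta$ for both values of $c$. By \eqref{eq:psi},
\begin{equation}\label{eq:mid}
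  \sum_i(\bar\mu_i-\mu_{ci})^2\le2p\Delta=o(1),\qquad
  \sum_i\kl(\bar\mu_i,\mu_{ci})\le(1+4p)\Delta .
\end{equation}
Similarly, let $\nu_i\propto(\pi_i^a)^{\lambda_i}(\pi_i^b)^{1-\lambda_i}$, where
$\lambda_i$ attains the Chernoff information of these two laws. Then
$\KL(\nu_i\|\pi_i^c)\le\gamma$ for both values of $c$ \cite{CT}.

\paragraph{Noise that does not depend on the labels.} Let $F=\cP[1-p]$ be independent
of $z$. Draw $A_{ij}\sim\Ber(q)$ if $ij\in F$, and
$A_{ij}\sim\Ber\big((B_{z_iz_j}-(1-p)q)/p\big)$ otherwise. This does not change the law
of $(z,A)$. We write $\PP$ for the law of $(z,F,A)$.

\paragraph{Test nodes.} Take $S$ and $U$ from Proposition~\ref{prop:core}. Let $V$ be
the set given there if $\omega=1$, and let $V=[n]$ if $\omega=2$. In both cases each
pair of $S$ has at most $\omega$ ends in $V$. Let $J$ be a uniformly random subset of
$V$ of size
\[
  |J|=\lceil n/(d_\star\log^2n)\rceil=n^{1-o(1)},
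\]
and let $j$ be uniform in $J$. All objects below are defined for fixed $(J,j)$.
\emph{All asymptotic bounds on expectations, probabilities and distances are averaged
over $(J,j)$.}

Put $x_i=A_{ij}$. Call $\cI=\{i\notin J:ij\in S\}$ the \emph{inner} nodes, and call the
other nodes $i\ne j$ \emph{outer}. Define
\begin{align*}
  F_\inn&=F\cap S\cap\cP([n]\setminus J),&
  Y_\inn&=\sum_{i\in\cI}x_iv_{ij}+\sum_{e\in F_\inn}A_ev_e,\\
  F_\out&=F\setminus(F_\inn\cup\cP_j),&
  Y_\out&=\sum_{i\text{ outer}}x_iv_{ij}+\sum_{e\in F_\out}A_ev_e .
\end{align*}
Then
\begin{equation}\label{eq:split}
  R=Y_\inn+Y_\out+\sum_{e\notin F\cup\cP_j}A_ev_e .
\end{equation}
Let $N=\{i\in\cI:x_i=1\}$ and $W=(F_\inn,(A_e)_{e\in F_\inn})$. Note that $W$ is the
same for all $j\in J$.

\paragraph{Planting.} Under $\PP(\cdot\mid z_j=c)$, the pairs $(x_i,z_i)$ are
independent of each other and of the noise
$(F\setminus\cP_j,(A_e)_{e\in F\setminus\cP_j})$. We have $x_i\sim\Ber(\mu_{ci})$.
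Given $x_i$, the label $z_i$ has density
\begin{equation}\label{eq:kernel}
  1+(x_i-\mu_{ci})\,g_{ci}(y),\qquad
  g_{ci}(y)=\frac{B_{cy}-\mu_{ci}}{\mu_{ci}(1-\mu_{ci})},
\end{equation}
with respect to $\pi_i$. Here $|g_{ci}|\lesssim1$. The density is within $2p$ of one if
$x_i=0$, and it gives the law $\pi_i^c$ if $x_i=1$. Define $\PP_{j,c}$ in four steps.
\begin{enumerate}
\item Set $z_j=c$, and draw the noise as under $\PP$.
\item Independently, draw $x_i\sim\Ber(\bar\mu_i)$ for $i\notin J$ and
$x_i\sim\Ber(\mu_{ci})$ for $i\in J\setminus j$.
\item Apply Lemma~\ref{lem:named} to $N$ and $Y=(F_\inn,Y_\inn)$ with $r=d_\star^{-3}$,
obtaining $\tau$ and $N^\circ$. Draw the labels $z_i$, $i\ne j$, independently: from
$\nu_i$ if $i\in N^\circ$, and from \eqref{eq:kernel} otherwise.
\item Draw all remaining variables from their conditional law under $\PP$.
\end{enumerate}
The law of $(N,W)$ does not depend on $c$. So we may use the same functions $\tau$ and
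$N^\circ$ of $(N,W)$ for both values of $c$. The density of $\PP_{j,c}$ with respect to
$\PP$ is
\begin{equation}\label{eq:density}
  f_{j,c}=\frac{\one\{z_j=c\}}{\pi_j(c)}
  \prod_{i\notin J}\frac{\Ber(\bar\mu_i)(x_i)}{\Ber(\mu_{ci})(x_i)}
  \prod_{i\in N^\circ}\frac{\nu_i(z_i)}{\pi_i^c(z_i)} .
\end{equation}

Since $d_\star\to\infty$ and $\log d_\star=o(\log(1/p))$, we have
$\log(r/p)\sim\log(1/p)$. Also $\E|N|\le p\,\E|\cI|\lesssim d_\star$. With
$s=d_\star^2$ it follows that
\begin{equation}\label{eq:small}
  \PP_{j,c}(|N|>s)\to0,\qquad p^2\,\E|\cI|+ps+rs\to0 .
\end{equation}
The left side in Lemma~\ref{lem:spread} is at most $2$. So \eqref{eq:small} makes it
$o(1)$ on average in both applications below.

\subsection{Properties of the planted laws}

\begin{lemma}[Few contacts are named]\label{lem:few}
$\E_{j,c}|N^\circ|\le(1+o(1))\,\omega\Lambda\kappa$.
\end{lemma}

\begin{proof}
Put $V'=([n]\setminus J)\cup\{j\}$ and $T=F\cap S\cap\cP(V')$, with $F$ distributed as
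under $\PP$. Then $T\setminus\cP_j=F_\inn$. Given $V'$ and $F$, the node $j$ is uniform
on $V\cap V'$, which has $n-o(n)$ elements. Each pair of $T$ has at most $\omega$ ends
in this set. The first inequality in \eqref{eq:sub}, followed by \eqref{eq:entropy},
gives
\begin{equation}\label{eq:shearer}
  \E\,[h(T)-h(F_\inn)]\le(1+o(1))\frac{\omega\,h(S)}n
  \le(1+o(1))\frac\omega2L\log\ell .
\end{equation}

This bound concerns edges at $j$ with mean $q$, and we need the means $\bar\mu_i$. Fix
$F_\inn$. Let $g$ be the function of Lemma~\ref{lem:sub} for $X_0=Y_{F_\inn}$ and
$X_i=x_iv_{ij}$, $i\in\cI$, with $x_i\sim\Ber(\bar\mu_i)$. Then $g(\cI)$ is the mutual
information between $N$ and $Y_\inn$ at this value of $F_\inn$.

Put $i\in\cI$ into $\cI'$ if $ij\in F$ and an independent coin of bias $q/\bar\mu_i$
succeeds. This has probability at least $(1-p)/\Lambda$. The second inequality in
\eqref{eq:sub} gives $\E\,g(\cI')\ge(1-p)g(\cI)/\Lambda$. The product of $x_i$ and its
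coin is $\Ber(q)$, and conditioning on the coins cannot increase entropy. Hence
$\E[g(\cI')\mid F]\le h(T)-h(F_\inn)$. As $F_\inn$ is independent of $N$,
\eqref{eq:shearer} yields
\[
  \MI(N;F_\inn,Y_\inn)\le(1+o(1))\frac{\omega\Lambda}2L\log\ell .
\]
Now apply Lemma~\ref{lem:named}.
\end{proof}

\begin{lemma}[Outer labels]\label{lem:outer}
Under $\PP_{j,c}$, the law of $(F_\out,Y_\out,z_\out)$ is within $o(1)$ of the product
of the law of $(F_\out,Y_\out)$ and $\bigotimes_{i\text{ outer}}\pi_i$.
\end{lemma}

\begin{proof}
All node indices here are outer. Let
$\hat x_i=\E_{j,c}[x_i\mid F_\out,Y_\out,(z_l)_{l<i}]$. Given $x_i$, the label $z_i$ is
independent of these conditioning variables. Its conditional density is therefore
\eqref{eq:kernel} with $\hat x_i$ in place of $x_i$. Use the chain rule and
$\KL\le\chi^2$. The divergence between the two laws in the statement is at most a
constant times
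\[
  \sum_i\E_{j,c}(\hat x_i-\mu_{ci})^2\le\sum_i\Var(\hat x_i)
  +\sum_i(\bar\mu_i-\mu_{ci})^2 .
\]
The last sum is $o(1)$ by \eqref{eq:mid}. If $i$ is outer and $ij\in S$, then $i\in J$.
Since $\Var(\hat x_i)\le p$, such nodes contribute $\lesssim d_\star|J|/n=o(1)$.

Now let $e=ij\in U$. Revealing more variables can only increase the variance of a
conditional mean. Reveal all outer labels other than $z_i$. For $l\ne i$ the $x_l$
remain independent, with conditional means
\[
  (1+o(1))\,\frac{B_{cz_l}}{\mu_{cl}}\,\E_{j,c}\,x_l\in[\theta q,\tfrac12].
\]
So the conditional law of $x_l$ is a mixture of $\Ber(q)$, with weight $\theta$, and
another Bernoulli law. Put a pair $lj\in U\setminus e$ into $T$ when the first
component is chosen. Put each pair of $U\cap F_\out$ into $T$ independently with
probability $\theta/(1-p)$. Since $F_\inn$ and the pairs joining $j$ to $\cI$ lie in
$S$, the set $T$ has the law of $(U\setminus e)[\theta]$.

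Reveal also $F_\out$, $T$, and every summand of $Y_\out$ indexed outside $T\cup e$. The
revealed variables are independent of $x_i$. Given them, the edges in $T$ are
independent $\Ber(q)$, and what is left of $Y_\out$ has the form $x_iv_e+Y_T$.
Lemma~\ref{lem:pair}(d) gives $\Var(\hat x_i)\le2\Lambda^2\,\E\,\chi_e(U[\theta])$.
Sum over $i$ and average over $j$. The result is $o(1)$ by \eqref{eq:core}, and
Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}[The two plantings look alike]\label{lem:alike}
The laws of $(R,(z_i)_{i\ne j},N^\circ)$ under $\PP_{j,a}$ and $\PP_{j,b}$ are within
$o(1)$.
\end{lemma}

\begin{proof}
The tuples $(F_\inn,Y_\inn,\tau,z_\cI)$ and $(F_\out,Y_\out,z_\out)$ are independent
under $\PP_{j,c}$. Given both, the law of the last sum in \eqref{eq:split} does not
depend on $c$. So it suffices to compare each tuple under the two laws.

The law of $(F_\inn,Y_\inn,\tau)$ does not depend on $c$. Given these variables,
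$N^\circ$ is fixed, its labels independently have the laws $\nu_i$, and
$N\setminus N^\circ$ is $r$-spread. By Lemma~\ref{lem:spread} and \eqref{eq:small}, the
law of the labels on $\cI\setminus N^\circ$ is on average within $o(1)$ of their prior.

The law of $(F_\out,Y_\out)$ depends on $c$ only through $(x_i)_{i\in J\setminus j}$.
By \eqref{eq:psi} and \eqref{eq:mid}, the two laws of these variables have divergence
at most
\[
  \E\sum_{i\in J}\kl(\mu_{ai},\mu_{bi})\lesssim\Delta|J|/n=o(1).
\]
Lemma~\ref{lem:outer} then handles $z_\out$.
\end{proof}

Fix $\varepsilon\in(0,1)$, and define
\[
  G_j=\{\gamma|N^\circ|\le(1-\varepsilon)(\log n-\Delta)\},\qquad
  \varphi_j=\PP_{j,c}(G_j\mid W),\qquad \varphi=\frac1{|J|}\sum_{j\in J}\varphi_j .
\]
The function $\varphi$ takes values in $[0,1]$ and does not depend on $c$.

\begin{lemma}[Planting is undetectable]\label{lem:mix}
For both values of $c$,
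$\E\big|\,|J|^{-1}\sum_{j\in J}f_{j,c}\one_{G_j}-\varphi\,\big|=o(1)$ under $\PP$.
\end{lemma}

\begin{proof}
Let $\cH=(W,(z_i)_{i\notin J})$. We first show that
\begin{equation}\label{eq:marginal}
  \E\,\big|\E[f_{j,c}\one_{G_j}\mid\cH]-\varphi_j\big|=o(1).
\end{equation}
The conditional expectation is the density of the $\cH$-marginal of
$\PP_{j,c}(\cdot\cap G_j)$ with respect to that of $\PP$. It is the product of a
function of $(W,z_\cI)$ and the density of the outer labels not in $J$. The two
factors are independent under $\PP$. The second is within $o(1)$ of one in mean, by
Lemma~\ref{lem:outer}. Given $W$, the set $N$ is $p$-spread under $\PP_{j,c}$. So
Lemma~\ref{lem:spread}, with $G=G_j$, shows that the first factor is within $o(1)$ of
$\varphi_j$ in mean. This proves \eqref{eq:marginal}.

Next consider \eqref{eq:density} under $\PP_{j,c}$. All ratios in it are bounded above
and below. A bounded log-likelihood ratio $X$ satisfies
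$\E X^2\lesssim\E[e^{-X}-1+X]=\E X$. Hence the logarithm of the first product has mean
at most $(1+4p)\Delta$ and variance $\lesssim\Delta$. Given $N^\circ$, the logarithm of
the second has mean at most $\gamma|N^\circ|$ and variance $\lesssim\gamma|N^\circ|$.
Since $\log n-\Delta\ge(\eta-o(1))\log n$, Chebyshev's inequality gives
\[
  \PP_{j,c}\big(G_j\cap\{f_{j,c}>n^{1-\varepsilon\eta/2}\}\big)=o(1).
\]
So $\tilde f_j=f_{j,c}\one_{G_j}\one\{f_{j,c}\le n^{1-\varepsilon\eta/2}\}$ differs
from $f_{j,c}\one_{G_j}$ by $o(1)$ in $L^1(\PP)$.

The variable $\tilde f_j$ is a function of $\cH$, $z_j$ and $(A_{ij})_{i\notin J}$.
Under $\PP$ the $\tilde f_j$, $j\in J$, are therefore independent given $\cH$. The
conditional variance of their average has mean at most
$n^{1-\varepsilon\eta/2}/|J|=o(1)$. Together with \eqref{eq:marginal}, this proves the
lemma.
\end{proof}

\subsection{Proof of the main bound}

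\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\mathbb M$ be the measure with density $\varphi$ with respect to $\PP$. Let
$\mathbb M_c$ be the average of the measures $\PP_{j,c}(\cdot\cap G_j)$. Write $n_b$
for the size of community $b$.

By Lemma~\ref{lem:alike}, the distribution of $(R,n_b+1)$ under $\mathbb M_a$ is within
$o(1)$ of that of $(R,n_b)$ under $\mathbb M_b$. By Lemma~\ref{lem:mix}, both
$\mathbb M_a$ and $\mathbb M_b$ are within $o(1)$ of $\mathbb M$. So under $\mathbb M$
the distributions of $(R,n_b)$ and $(R,n_b+1)$ are within $o(1)$.

Let $\mathcal K(R)$ be the set of the $K$ cluster sizes of $\hat z$. Exact recovery
implies $n_b\in\mathcal K(R)$. For every fixed $m$,
\[
  \mathbb M\big(n_b\in\mathcal K(R)\big)
  \le\frac1m\sum_{u=0}^{m-1}\mathbb M\big(n_b+u\in\mathcal K(R)\big)+o(1)
  \le\frac Km+o(1).
\]
Hence $\mathbb M(\err=0)=o(1)$. Markov's inequality and Lemma~\ref{lem:few} now give
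\[
  \PP(\err=0)\le\E[1-\varphi]+o(1)=1-\PP_{j,c}(G_j)+o(1)
  \le\frac{(1+o(1))\,\omega\Lambda\gamma\kappa}{(1-\varepsilon)(\log n-\Delta)}+o(1).
\]
Finally $\log n-\Delta\sim\log n-D_{ab}$, and \eqref{eq:main} is trivial when its main
term exceeds one. Letting $\varepsilon\to0$ proves the theorem.
\end{proof}

\section{Proofs for the optimal number of questions}\label{app:upper}

\subsection{The roster design}

The number of questions in the next lemma is the known rate for quantitative group
testing \cite{Dj,GHKL,FL}. We include a proof to obtain the error probability and
running time that we need.

\begin{lemma}\label{lem:roster}
Fix $\varepsilon\in(0,1)$. Let $V\subseteq[n]$, and let $\bar k$ be an integer with
$\log n\le\bar k\le|V|$. For large $n$ there is a random design supported on $V$ with
at most
\[
  (2+\varepsilon)\frac{\bar k\log(|V|/\bar k)}{\log\bar k}+7\bar k
\]
rows and the following property. Each fixed $N\subseteq V$ with $|N|\le\bar k$ is
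recovered from $O\one_N$ with probability at least $1-n^{-2}$, in expected time
$2^{\bar k}\mathrm{poly}(n)$.
\end{lemma}

\begin{proof}
Place $V$ among the leaves of $\bar k$ complete binary trees of depth
$\lceil\log_2(|V|/\bar k)\rceil$. A \emph{cell} is the set of leaves below a vertex.
Ask about each of the $\bar k$ root cells. At each later level, ask about
$m=\lceil(2+\varepsilon)\bar k/\log_2\bar k\rceil$ independent, uniformly random unions
of the cells of that level. Finally, ask about $\lceil2\log_2n\rceil$ uniformly random
sets of leaves.

The decoder keeps a list of vectors of cell counts, starting from the known root
counts. At each level it forms the at most $2^{\bar k}$ refinements of each listed
vector, and keeps those that agree with the $m$ answers of that level.

Suppose a refinement differs from the truth in $w\ge1$ cells. By the
Littlewood--Offord inequality \cite{Erd}, it agrees with one answer with probability at
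most $2^{-w}\binom w{\lfloor w/2\rfloor}\le\min(1/2,w^{-1/2})$. A refinement of a given
vector is specified by the counts in the left halves of its at most $\bar k$ occupied
cells. So at most $(\bar k+1)^{2w_0}$ refinements have $w\le w_0$. Take
$w_0=\bar k/\log^3\bar k$. The expected number of false refinements kept from any one
vector is at most
\[
  (\bar k+1)^{2w_0}2^{-m}+2^{\bar k}w_0^{-m/2}\le\tfrac12
\]
for large $n$. By induction, the list has on average at most one false vector at every
level. Each false vector passes the final questions with probability at most $n^{-2}$.
\end{proof}

We also use the Chernoff bound for two products of Bernoulli laws with means $(u_i)$
and $(v_i)$. Under either law, the probability that the other has at least as large a
likelihood is at most
\begin{equation}\label{eq:chernoff}
  \min_{\lambda\in[0,1]}\prod_i
  \big(u_i^\lambda v_i^{1-\lambda}+(1-u_i)^\lambda(1-v_i)^{1-\lambda}\big)
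  \le\exp\Big(-\max_\lambda\sum_i\phi_\lambda(u_i,v_i)\Big).
\end{equation}

\paragraph{Algorithm 1.} Fix $\varepsilon\in(0,1)$ with
$D_{\rm full}\ge(1+\varepsilon)\log n$. Let the roster $V$ consist of the first
$n_\star=\lceil(1+\varepsilon)\,n\log n/D_{\rm full}\rceil$ nodes.
\begin{enumerate}
\item Use Lemma~\ref{lem:roster} to recover each respondent's contacts in $V$. Report
failure if a respondent has more than $\bar k$ of them.
\item Recover the labels on $V$, up to a permutation preserving $B$, from the graph
induced on $V$.
\item Classify each other node by maximum likelihood from its contacts in $V$.
\end{enumerate}
If no node has more than $\bar k$ contacts in $V$, Step~1 fails with probability at
most $1/n$. With high probability the communities have $(1+o(1))n_\star\bar\pi(y)$
members in $V$. By \eqref{eq:chernoff}, Step~3 run with the true roster labels then
errs at a given node with probability at most $n^{-1-\varepsilon+o(1)}$. A permutation
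preserving $B$ only relabels its output. It remains to choose $\bar k$ and to carry out
Step~2.

\subsection{Proof of the gap theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) Ask about each trait class. Given the traits and $z_j=a$, the entries $A_{ij}$ are
independent $\Ber(\mu_{at_i})$, and their likelihood depends only on the $L_0$ answers
of node $j$. By \eqref{eq:chernoff}, maximum likelihood errs at $j$ with probability at
most $Ke^{-(1+o(1))D_{\rm tr}}=o(1/n)$, for typical class sizes.

(ii) Run Algorithm~1 with $\varepsilon=\min(\eta,1/2)$. Write
$D_{\rm full}=n\rho_n\bar D$, where $\bar D>0$ is a constant. Then
$n_\star p\asymp\log n$. For $\bar k=\lceil C'\log n\rceil$ with $C'$ large, no node
has more than $\bar k$ contacts in $V$, with high probability. Lemma~\ref{lem:roster}
then uses $\lesssim L^\circ$ questions and expected polynomial time.

For Step~2, delete edges of the induced graph independently, so that its connectivity
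matrix becomes $Q\log n_\star/n_\star$ with $Q=(1+\varepsilon)\bar B/\bar D$. This is
possible because $n_\star\le n$. For a fixed positive $Q$ and independent labels of law
$\bar\pi$, Abbe and Sandon \cite{AS} recover the partition in polynomial time with high
probability, provided that
$\max_\lambda\sum_y\bar\pi(y)\phi_\lambda(Q_{ay},Q_{by})>1$ for all $a\ne b$. Here the
smallest of these values is $1+\varepsilon$. Since $n_\star^2q\to\infty$, the edge
densities between the true classes are $(1+o(1))B_{ab}$ with high probability. They
match the classes to the rows of $B$, up to a permutation preserving $B$.

(iii) Add empty groups so that $L=\lfloor\beta L^\circ\rfloor$. Then
$\ell\sim\beta\log n/\log\log n$ and $\kappa\sim\frac12\beta\log n$. Also
$\log L=o(\log(1/p))$ by \eqref{eq:standing}. Apply Theorem~\ref{thm:converse} to a
pair attaining $D_{\rm tr}$. It gives
$\PP(\err=0)\le2\beta\Lambda\log\Lambda/\eta+o(1)$.
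\end{proof}

\subsection{Proof of the sharp threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $D_{\rm full}=n(\sqrt p-\sqrt q)^2/K=(d/k)\log n$. Since $p/q\to1$, we have
$k/\log n\to\infty$.

(i) Run Algorithm~1 with a small $\varepsilon$. The number of contacts of a node in $V$
is binomial with mean $(1+\varepsilon+o(1))k$. As $k/\log n\to\infty$, all of these
numbers are at most $\bar k=\lceil(1+2\varepsilon)k\rceil$ with high probability.
Lemma~\ref{lem:roster} uses at most $(1+\varepsilon/2)(1+2\varepsilon+o(1))L^\star$
questions. This is less than $\beta L^\star$ for small $\varepsilon$.

For Step~2 we use the following result of Zhang and Zhou \cite{ZZ}. Consider a planted
partition on $n_\star$ nodes with $K$ fixed, $p\to0$ and $n_\star q\to\infty$. Suppose
that the community sizes are within a fixed factor $b\in(1,\sqrt{5/3})$ of $n_\star/K$.
Put $I_\star=-2\log(\sqrt{pq}+\sqrt{(1-p)(1-q)})$. If $n_\star I_\star\to\infty$, some
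estimator has expected error fraction at most $\exp(-(1+o(1))n_\star I_\star/(bK))$.

Take $b=1+\varepsilon/2$, so that the size condition holds with high probability. Since
$I_\star\ge(\sqrt p-\sqrt q)^2$, we have $n_\star I_\star/K\ge(1+\varepsilon)\log n$.
The expected number of errors on $V$, given the size condition, is therefore $o(1)$.
Every permutation preserves $B$, so Step~2 succeeds.

(ii) Add empty groups so that $L=\lfloor\beta L^\star\rfloor$. Then
$\ell\sim2\beta k/\log k$, $\kappa\sim\beta k$ and $\log L\lesssim\log k$. For $a\ne b$
we have $D_{ab}=0$ and
\[
  \gamma_{ab}=-\log\frac{2\sqrt{pq}+(K-2)q}{p+(K-1)q}
  =-\log\Big(1-\frac{\log n}k\Big)\sim\frac{\log n}k .
\]
Since $\Lambda\to1$, Theorem~\ref{thm:converse} gives
$\PP(\err=0)\le\omega\beta+o(1)$. Finally $L\log^2n=o(k^4)$, so $d\ge k^{40}$ implies
\eqref{eq:dense} and we may take $\omega=1$.
\end{proof}

\end{document}
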